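# Tight Convergence Rates of Update Aware Device Scheduling for Convex Federated Learning under Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning (FL) in which $K$ out of $M$ devices upload at each round, and the server prefers the devices whose model updates have the largest norms. We determine the speed of convergence when the local losses are smooth and convex and share a minimizer. Devices take $\tau$ gradient steps and sparsify their updates at random to fit a fading link. Let $\bar T$ be the number of rounds times the mean fraction of entries delivered.

For the time-averaged model we prove two bounds, each tight in high dimension up to a factor $O(K(1+\ln\tau))$. First, largest-norm scheduling brings the loss of *every* device to order $1/\bar T+1/(\tau\sqrt{\bar T})$, for any $M$. For large $M$, no scheduler based on norm reports does better at the same throughput. Second, if the devices are taken from a shortlist of the $K_c$ best channels, the worst-case global loss for large $M$ has order $1/\bar T+\bar T^{-1/2-1/(2(K_c-K+1))}/\tau$.

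The last iterate of largest-norm scheduling has no dimension-free rate at all, even for least squares with perfect links. In that setting, in dimension $d\ge4$ and for fixed $K$, the worst-case number of rounds after which the normalized loss stays below a small $\varepsilon$ is $\varepsilon^{-\Theta(2^d)}$.

## I. Introduction

In federated learning (FL), devices train a common model by sending local updates to a parameter server (PS) [2]. A wireless uplink can serve only a few devices at a time, so the PS must choose among them. Amiri, Gündüz, Kulkarni and Poor [1] proposed basing this choice on the $l_2$-norms of the updates, alone or together with the channel gains, and observed gains in experiments. Their convergence theorem treats the scheduled set as uniformly random. A set chosen by norm is not uniform given the updates, so the theorem does not describe these policies.

Later analyses handle selection in several ways. Policies that ignore the updates are compared in [3]. In [4], [5], devices are sampled with norm-dependent probabilities and reweighted so that the aggregate is unbiased. The bounds in [6], [7] allow biased selection and contain a term that measures the bias. Selecting the largest gradients is also advocated in [8]. To our knowledge, no matching upper and lower bounds are known for the norm-based policies of [1].

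Sharper results exist for related methods under *interpolation*, meaning that one model minimizes all local losses. With uniform sampling, polynomial rates for the last iterate of stochastic gradient descent were proved in [9], [10], and the rate $\tilde O(1/T)$ in [11]. Greedy selection is understood when each update is an exact projection. It then converges linearly on linear systems, at a rate that depends on the conditioning [12]. Its last iterate has loss $O(T^{-1/3})$ in continual regression [13], and squared distance $O(T^{-1/2})$ to every constraint set by the analysis of the Polyak step in [14]. These results suggest that norm-based scheduling should also have a polynomial last-iterate rate.

In this paper we analyze norm-based scheduling directly, for smooth convex losses under interpolation, with exact local gradients and the random sparsification used in the analysis of [1]. We obtain three results.

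1. Scheduling the largest norms gives every device a guarantee that does not depend on $M$. For large $M$ and $d$, it is optimal among all schedulers that rely on norm reports and have the same throughput, up to a factor $O(K(1+\ln\tau))$ (Theorem 1).
2. We find the worst-case global loss of the family that runs from channel-only to norm-only scheduling, up to the same factor (Theorem 2). For $K=\tau=1$ and large $M$ and $d$, shortlists of $1,2,3,\dots$ devices give the exponents $1,3/4,2/3,\dots$, which tend to $1/2$. Local steps offset this slowdown linearly in $\tau$.
3. These two results concern the averaged model. With perfect links, the last iterate of largest-norm scheduling can have constant loss at any prescribed round $T$. This happens on least squares problems of dimension $O(\ln\ln T)$, for every $\tau$ and every constant learning rate up to $1/L$, where $L$ is the smoothness constant. For least squares we prove a matching doubly exponential upper bound (Theorem 3).

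*Notation:* We write $[i]=\{1,\dots,i\}$, $\|\cdot\|$ for the $l_2$-norm, $\langle\cdot,\cdot\rangle$ for the inner product, and $e_i$ for coordinate vectors. The letters $c$ and $C$ denote positive absolute constants.

## II. System Model

The devices minimize $F(\theta)=\frac1M\sum_{m=1}^M F_m(\theta)$ over $\theta\in\mathbb R^d$, where $F_m$ is the loss at device $m$.

### A. FL System

At round $t$, each device sets $\theta_m^0=\theta(t)$ and computes
$$\theta_m^{i+1}=\theta_m^i-\eta\nabla F_m(\theta_m^i),\quad 0\le i<\tau,\qquad \Delta_m(t)=\theta_m^\tau-\theta(t).$$
The PS schedules a set $\mathcal M(t)$ of $K$ devices. The norms $\|\Delta_m(t)\|$ are available to it for this decision.

### B. Wireless Medium

The channel gains are independent and identically distributed (i.i.d.) over devices and rounds, and their magnitudes have a continuous distribution. Each scheduled device delivers $q(t)$ entries of its update, chosen uniformly at random. Here $q(t)$ is any fixed symmetric function of the gains of the scheduled devices, for example the one given by the equal-bit allocation in [1]. As in that analysis, the rounding of delivered entries is neglected. With $S_m(t)$ denoting the diagonal 0–1 matrix of delivered entries,
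$$\theta(t+1)=\theta(t)+\frac1K\sum_{m\in\mathcal M(t)}S_m(t)\Delta_m(t).\tag{1}$$
Let $\rho(t)=q(t)/d$. The links are *perfect* if $\rho(t)=1$ for all $t$.

## III. Device Scheduling Policies

We use the policies and names of [1]. For $K\le K_c\le M$, the **BC-BN2** policy shortlists the $K_c$ devices with the best channels and schedules the $K$ of them with the largest norms. Ties go to the lower index. The case $K_c=K$ is the best channel (**BC**) policy, and $K_c=M$ is the best $l_2$-norm (**BN2**) policy.

The shortlist is a uniformly random set. Given this set, the gains of its members are exchangeable, with a law that does not depend on the set. Therefore
$$\mathbb E[\rho(t)\mid\text{past, shortlist}]=\bar\rho\tag{2}$$
is a constant determined by $K$, $K_c$ and the system. We put $\bar T=\bar\rho T$ and assume $\bar T\ge1$.

For comparison, call a policy *norm-based* if $\mathcal M(t)$ is any function, possibly randomized, of the norms, channel gains and uploads seen so far. Such a policy may have unlimited memory. It uses the same update (1).

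## IV. Convergence Analysis

### A. Preliminaries

**Assumption 1.** Each $F_m$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** There is a $\theta^*$ with $F_m(\theta^*)=\min F_m=0$ for all $m$, and $\|\theta(0)-\theta^*\|\le R$.

Both assumptions hold throughout. No other similarity between devices is required. An instance is *least squares* if $F_m(\theta)=\frac12\langle\theta-\theta^*,A_m(\theta-\theta^*)\rangle$ with $0\preceq A_m\preceq LI$.

Without a common minimizer, BN2 need not minimize $F$. For example, take $F_m(\theta)=(\theta-a_m)^2/2$ with $(a_1,a_2,a_3)=(0,0,3)$ and $K=\tau=1$. Then BN2 is the subgradient method for $\max_mF_m$, whose minimizer is $3/2$, while $F$ is minimized at $1$.

Let $\Lambda=1+\ln\tau$. At a model $\theta$, define the progress offered by device $m$ as
$$\Phi_m=\|\theta-\theta^*\|^2-\|\theta+\Delta_m-\theta^*\|^2.$$

**Lemma 1.** For $\eta=1/L$,
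$$\|\Delta_m\|^2\le\Lambda\Phi_m,\qquad \frac2LF_m(\theta)\le\Phi_m\le2\|\theta-\theta^*\|\,\|\Delta_m\|,\tag{3}$$
$$F_m(\theta)\le L\|\Delta_m\|^2+L\Phi_m/\tau.\tag{4}$$

*Proof.* Let $f_i=F_m(\theta_m^i)$ and $u_i=\nabla F_m(\theta_m^i)/L$. The standard inequalities for smooth convex functions [15, Theorem 2.1.5] give
$$\langle u_i,\theta_m^i-\theta^*\rangle\ge f_i/L+\|u_i\|^2/2,\qquad f_i-f_{i+1}\ge L\|u_i\|^2/2.$$
By the first, step $i$ reduces the squared distance to $\theta^*$ by at least $2f_i/L$. Combining this with the second,
$$\Phi_m\ge\frac2L\sum_{i<\tau}f_i\ge\sum_{j<\tau}(j+1)\|u_j\|^2.$$
Cauchy–Schwarz gives $\|\sum_ju_j\|^2\le\Lambda\Phi_m$. The upper bound on $\Phi_m$ follows by expanding the square. This proves (3).

The $f_i$ decrease, so $f_\tau\le L\Phi_m/(2\tau)$. By smoothness and $\|\nabla F_m\|^2\le2LF_m$,
$$f_0\le f_\tau+\sqrt{2Lf_\tau}\,\|\Delta_m\|+\tfrac L2\|\Delta_m\|^2\le2f_\tau+L\|\Delta_m\|^2.\qquad\blacksquare$$

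**Lemma 2.** Let $\eta=1/L$ and $\bar\Phi(t)=\frac1K\sum_{m\in\mathcal M(t)}\Phi_m(t)$. Under BC-BN2,
$$\mathbb E\|\theta(t)-\theta^*\|^2\le R^2,\qquad\frac1T\sum_{t<T}\mathbb E\,\bar\Phi(t)\le\frac{R^2}{\bar T}.\tag{5}$$

*Proof.* Each entry is delivered with probability $\rho(t)$. By convexity of the squared norm, for every $w$,
$$\mathbb E_S\|\theta(t+1)-w\|^2\le(1-\rho(t))\|\theta(t)-w\|^2+\frac{\rho(t)}K\sum_{m\in\mathcal M(t)}\|\theta(t)+\Delta_m(t)-w\|^2.\tag{6}$$
Take $w=\theta^*$, apply (2), and sum over $t$. ∎

### B. Convergence Results

Let $\bar\theta=\frac1T\sum_{t<T}\theta(t)$, and let $\mathcal C_T$ be the convex hull of $\theta(0),\dots,\theta(T)$. The first two lower bounds hold for the best point of $\mathcal C_T$, so no other averaging rule avoids them.

**Theorem 1 (worst device).**

(a) With $\eta=1/L$, BN2 satisfies, for every $M$,
$$\mathbb E\max_mF_m(\bar\theta)\le LR^2\left(\frac{K\Lambda}{\bar T}+\frac2\tau\sqrt{\frac{K\Lambda}{\bar T}}\right).$$

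(b) Let $0<\eta\le1/L$, $M\ge4KT$ and $d\ge M+1$. Consider any norm-based policy with $\sum_{t<T}\mathbb E\rho(t)\le\bar T$ on all instances. There is a least squares instance on which
$$\mathbb E\min_{\theta\in\mathcal C_T}\max_mF_m(\theta)\ge cLR^2\left(\frac1{\bar T}+\frac1{\tau\sqrt{\bar T}}\right).$$

*Proof.* See Appendix A.

**Theorem 2 (global loss).** Consider BC-BN2. Put $n=K_c-K+1$ and
$$\mathcal E=\frac1{\bar T}+\frac1{\tau\sqrt{\bar T}}\left(\bar T^{-1/(2n)}+\frac{n-1}M\right).$$

(a) With $\eta=1/L$, we have $\mathbb EF(\bar\theta)\le3\Lambda LR^2\mathcal E$.

(b) Let $0<\eta\le1/L$, $M\ge4$ and $d\ge M+2$. If $n=2$, assume also that $M\ge2K\bar T^{1/4}$. There is a least squares instance on which $\mathbb E\min_{\theta\in\mathcal C_T}F(\theta)\ge cLR^2\mathcal E/K$.

*Proof.* See Appendix B.

**Theorem 3 (last iterate).** Consider BN2 with perfect links, for any $K$ and $\tau$. There is an absolute constant $\varepsilon_0>0$ for which the following hold.

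(a) Let $0<\eta\le1/L$, $d\ge4$ and $0<\varepsilon\le\varepsilon_0$. For every
$$T\le\varepsilon^{-2^{d-6}}$$
there is a least squares instance in $\mathbb R^d$, with $M\le CKd^3$ devices, on which $F(\theta(T))>\varepsilon LR^2$.

(b) Let $\eta=1/L$ and $0<\varepsilon<1$. On every least squares instance in $\mathbb R^d$, with any number of devices, $\max_mF_m(\theta(T))\le\varepsilon LR^2$ for all
$$T\ge(48K/\varepsilon)^{2^{d+2}}.$$

*Proof.* See Appendices C and D.

**Corollary 1.** For every $T\ge3$ and $0<\eta\le1/L$, the worst-case value of $F(\theta(T))$ under BN2 with perfect links lies between $\varepsilon_0LR^2$ and $LR^2/2$. The lower bound needs only $d=O(\ln\ln T)$ and $M=O(K(\ln\ln T)^3)$.

This follows from Theorem 3(a) with $\varepsilon=\varepsilon_0$, and from the fact that the distance to $\theta^*$ never increases.

**Remark 1.** Theorem 1 identifies what norm reports gain. Suppose one device has loss $L\theta_1^2/2$, all others have zero loss, and $\theta(0)=Re_1$. Under BC, $\mathbb E\theta_1(t)\ge(1-\bar\rho/M)^tR$. So that device has expected loss at least $LR^2/8$ as long as $\bar T\le M/2$. The guarantee of BN2 involves no such wait.

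**Remark 2.** Theorem 2 identifies the cost. BC has rate $1/\bar T$. For $\tau=1$ and large $M$, discarding one shortlisted device already lowers the rate to $\bar T^{-3/4}$. Taking $\tau\ge\sqrt{\bar T}$ restores the rate $1/\bar T$ for every $K_c$, up to the factor $\Lambda$.

Alternatively, the PS can choose between BC and BN2 by a fair coin at each round. Then (5) holds for the progress offered by each policy, with its $\bar T$ halved. The upper bounds use nothing else about the trajectory, so this mixture has the global rate of BC and the per-device rate of BN2.

**Remark 3.** With perfect links and $\eta=1/L$, (3) and (5) show that BN2 has at most $K\Lambda/\varepsilon^2$ rounds in which some loss exceeds $\varepsilon LR^2$. Theorem 3 says that these few rounds can arrive doubly exponentially late. The PS can detect them, since $\max_mF_m\le LR\max_m\|\Delta_m\|$ by (3). Part (a) holds for every finite $\tau$, although the limit $\tau=\infty$ gives exact projections and the polynomial rates of [13], [14].

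**Remark 4.** The failure in Theorem 3 comes from the norm score. Suppose the PS instead schedules the $K$ largest *losses*, in the spirit of [6], with $\tau=1$. The suffix argument of [16] (see also [9]) then applies, as follows.

Let $G$ be the mean of the $K$ largest losses. Put $G_t=\mathbb EG(\theta(t))$, $Z_i=\sum_{t=i}^TG_t$ and $\beta=1-\eta L$. Convexity, $\|\nabla F_m\|^2\le2LF_m$ and (6) show that round $t$ reduces $\mathbb E\|\theta-w\|^2$ by at least $2\eta\bar\rho(\beta G_t-\mathbb EG(w))$, for any $w$ determined by the past.

The choice $w=\theta^*$ gives $Z_0\le R^2/(2\eta\bar\rho\beta)$. The choice $w=\theta(i)$ gives $\beta Z_i\le(T-i+1)(Z_i-Z_{i+1})$. Hence $G_T=Z_T\le(2/(T+2))^\beta Z_0$. For $T\ge6$ and $\eta L=1/\ln(T+2)$, we obtain
$$\mathbb E\max_mF_m(\theta(T))\le6KLR^2\ln(T+2)/\bar T.$$

## V. Conclusions

For smooth convex losses with a common minimizer, we have obtained nearly matching upper and lower bounds for the BC, BN2 and BC-BN2 policies. With many devices, BN2 makes nearly the best possible use of norm reports for the worst device. It slows the worst-case decay of the global loss, and local steps offset this. Its last iterate can take doubly exponential time to settle, so the PS should average the models or check the reported norms before returning one.

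The results do not cover nonconvex losses, or the D-SGD quantizer and the associated BN2-C policy of [1]. The constant $\varepsilon_0$ given by our proof is very small. We do not know whether Corollary 1 holds with a number of devices independent of $T$.

## Appendix A: Proof of Theorem 1

*Part (a).* Let $g(t)=\max_m\|\Delta_m(t)\|$. BN2 schedules a maximizer, so $g(t)^2\le K\Lambda\bar\Phi(t)$. By (3) and (4),
$$\max_mF_m(\theta(t))\le Lg(t)^2+\frac{2L}\tau\|\theta(t)-\theta^*\|\,g(t).$$
Average over $t<T$, and apply Cauchy–Schwarz, (5), and the convexity of $\max_mF_m$.

*Part (b).* In all lower bounds we take $\theta^*=0$ and write
$$h=1-(1-\eta L)^\tau\in[\eta L,1].$$
If $F_m$ is $L/2$ times the squared distance to a subspace, then $\Delta_m$ moves the model a fraction $h$ of the way to its projection.

Use coordinates $(y,z_1,\dots,z_M)$, start at $y=R$, $z=0$, and put $\zeta=1/(2\sqrt{\bar T})$. In the *reference instance*,
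$$F_m=\frac{L(z_m-\zeta y)^2}{2(1+\zeta^2)}\quad\text{for all }m.$$
The projection for device $m$ replaces $y$ by $y'=(y+\zeta z_m)/(1+\zeta^2)$ and $z_m$ by $\zeta y'$. It preserves the box $0\le y\le R$, $0\le z_i\le\zeta R$. So does (1), because it forms convex combinations coordinate by coordinate.

Each local update lowers $y$ by at most $\zeta^2R$. The expected sum of all decreases of $y$ is therefore at most $\bar T\zeta^2R=R/4$. With probability at least $1/2$, we have $y\ge R/2$ up to time $T$.

Now choose $m^*$ uniformly from $[M]$ and replace its loss by $\lambda y^2/2$, where
$$1-(1-\eta\lambda)^\tau=h\zeta/\sqrt{1+\zeta^2}.$$
The left side is at most $\eta\tau\lambda$, so $L\zeta/(2\tau)\le\lambda\le L$.

Run the two instances with the same randomness. Until $m^*$ is scheduled, $z_{m^*}=0$, and this device reports $h\zeta y/\sqrt{1+\zeta^2}$ in both. So the two runs agree until then. The reference run schedules at most $KT\le M/4$ devices. Hence, with probability at least $3/8$, the runs agree up to time $T$ and $y\ge R/2$ on $\mathcal C_T$.

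On this event, device $m^*$ has loss at least $L\zeta R^2/(16\tau)$ on $\mathcal C_T$. Any other device that was never scheduled has loss at least $L\zeta^2R^2/16$ there. Some fixed $m^*$ thus gives the claim. ∎

## Appendix B: Proof of Theorem 2

Put $p=\bar T^{-1/(2n)}$.

*Part (a).* Condition on the past, and number the devices from lowest to highest scheduling priority. Let $\pi_i$ be $M/K$ times the probability that device $i$ is scheduled, so that
$$\Xi:=\mathbb E[\bar\Phi(t)\mid\text{past}]=\frac1M\sum_i\pi_i\Phi_i.$$
A shortlisted device is scheduled if at least $n-1$ other shortlisted devices rank below it. Drawing those other devices in random order and considering the first $n-1$ gives
$$\pi_i\ge\left(\frac{i-n+1}M\right)^{n-1}\ge p^{n-1}\qquad\text{for }i\ge pM+n-1.$$

The mean of $\|\Delta_i\|^2$ over the scheduled devices is at least its mean over the shortlist. Hence $\frac1M\sum_i\|\Delta_i\|^2\le\Lambda\Xi$ by (3). The devices with $i<pM+n-1$ have the smallest norms, so their mean norm is at most $\sqrt{\Lambda\Xi}$. Applying the last inequality of (3) to them,
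$$\frac1M\sum_i\Phi_i\le p^{1-n}\,\Xi+2\left(p+\frac{n-1}M\right)\|\theta(t)-\theta^*\|\sqrt{\Lambda\Xi}.$$
Insert both estimates in (4), average over $t$, and use (5) and Cauchy–Schwarz:
$$\mathbb EF(\bar\theta)\le LR^2\left[\frac\Lambda{\bar T}+\frac{p^{1-n}}{\tau\bar T}+\frac2\tau\left(p+\frac{n-1}M\right)\sqrt{\frac\Lambda{\bar T}}\right].$$
Since $p^{1-n}/\bar T=p/\sqrt{\bar T}$, the claim follows.

*Part (b).* Use coordinates $(w,y,z_1,\dots,z_M)$ and start at $w=y=R/2$, $z=0$. Put
$$\zeta=\frac1{4\sqrt{\bar T}},\qquad\lambda=\frac{L\zeta}{8\tau},\qquad v=\min\big\{\lfloor M/2\rfloor,\ \max\{0,\ n-2,\ \lfloor pM/K\rfloor-1\}\big\}.$$
There are $v$ *flat* devices, with loss $\lambda w^2/2$. Every other device $m$ is *steep*: its loss is $L/2$ times the squared distance from $(y,z)$ to the line spanned by $(1,\zeta e_m)$. As in Appendix A, the box $0\le w,y\le R/2$, $0\le z_i\le\zeta R/2$ is invariant. The expected sum of the decreases of $y$ is at most $\bar T\zeta^2R/2=R/32$.

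The distance for steep device $m$ is at least $\|z-\zeta ye_m\|/\sqrt2$, and the points $\zeta ye_m$ are $\sqrt2\,\zeta y$ apart. So whenever $y\ge R/4$, all steep devices but at most one have distance at least $\zeta R/8$, and report at least $h\zeta R/8$. A flat device reports at most $\eta\tau\lambda R/2\le h\zeta R/16$.

A flat device can therefore be scheduled only if $n$ shortlisted devices lie in a set of size at most $v+1$, namely the flat devices and the possible exception. This is impossible if $v\le n-2$. Otherwise, if $v\ge1$, its probability is at most
$$\binom{n+K-1}n\left(\frac{v+1}M\right)^n\le\left(\frac{K(v+1)}M\right)^n\le p^n=\bar T^{-1/2}.$$
A flat update lowers $w$ by at most $\zeta R/16$. By (2), the expected decrease of $w$ during rounds with $y\ge R/4$ is at most $\sqrt{\bar T}\,\zeta R/16=R/64$.

By Markov's inequality, $w,y\ge R/4$ on all of $\mathcal C_T$ with probability at least $3/4$. On this event, every point of $\mathcal C_T$ satisfies
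$$F\ge\frac{M-v-1}M\cdot\frac{L\zeta^2R^2}{128}+\frac vM\cdot\frac{\lambda R^2}{32}\ge cLR^2\left(\frac1{\bar T}+\frac v{M\tau\sqrt{\bar T}}\right).$$
If $n=1$, then $\mathcal E\le2/\bar T$ and we are done. If $n\ge2$, the hypotheses make the maximum in the definition of $v$ at least $1$. That maximum is then at least $(n-1)/2$ and at least $pM/(3K)$. Hence $v\ge(pM+n-1)/(6K)$, which gives the claim. ∎

## Appendix C: Proof of Theorem 3(a)

The construction uses pairs of devices that pull one coordinate $z$ in opposite directions. A pair can keep reporting a norm of order $\sigma$ while this disagreement moves the other coordinates only at speed of order $\sigma^2$. It can thus hold the channel while it slowly steers the model toward a direction where faster devices take over. Each new coordinate roughly takes the square root of the speed.

The steering uses many small turns, which lose little norm. This is a classical property of products of projections, exploited for example in [17].

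### A. The Instance

Scale so that $R=1$. The map $a\mapsto1-(1-\eta a)^\tau$ is an increasing bijection from $[0,L]$ to $[0,h]$. So for each matrix $0\preceq G\preceq I$ there is a least squares device with $\Delta=-hG\theta$. If $G$ is a projection, its Hessian is $LG$. We specify each device by its matrix $G$ and call $\|G\theta\|$ its *score*.

Let $J=d-2$ and write $\theta=(z,x)$ with $x=(x_0,\dots,x_J)$. For $k\ge1$, let $N_k=2000k^2$ and $\delta_k=\pi/(2N_k)$. Then $70\sum_k\delta_k<0.1$. Set $\sigma_1=\varepsilon^{1/4}$ and $\beta_1=\sigma_1/4$. For $k\ge2$, set
$$\sigma_k=\sigma_{k-1}^2\delta_k^{-6},\qquad\gamma_k=\sigma_k\delta_k^3,\qquad\beta_k=4\sigma_k/\sigma_{k-1}.$$
We have
$$2^{1-k}\ln\frac1{\sigma_k}=\ln\frac1{\sigma_1}-6\sum_{i=2}^k2^{1-i}\ln\frac1{\delta_i},$$
and the series converges. So, if $\varepsilon_0$ is small enough,
$$\sigma_k\le\sigma_1^{2^{k-2}},\qquad\beta_k\le\delta_{k+1}/2\qquad\text{for all }k\ge1.\tag{7}$$
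In particular, the $\sigma_k$ decrease.

*Stage* $k$, for $2\le k\le J$, consists of the *types* $(k,j)$ with $0\le j\le N_k$. Type $(k,j)$ has the priority vector
$$\ell=\left(\sigma_{k-1}-\frac{\sigma_k}2\right)e_{k-1}+\frac{\sigma_k}2\big(\cos(j\delta_k)e_k+\sin(j\delta_k)e_{k-1}\big),$$
which satisfies $\|\ell\|\le\sigma_{k-1}$, and the unit steering vector
$$b=\begin{cases}\sin((j+2)\delta_k)\,e_k-\cos((j+2)\delta_k)\,e_{k-1},&j<N_k,\\ \sin(2\delta_k)\,e_{k-1}-\cos(2\delta_k)\,e_{k-2},&j=N_k.\end{cases}$$
We call $(k,N_k)$ the *bridge* of stage $k$. Its priority vector is $\sigma_{k-1}e_{k-1}$.

Each type gives two matrices,
$$G_\pm=\frac{a_\pm a_\pm^\top}{2\|a_\pm\|}+\gamma_kbb^\top,\qquad a_\pm=e_z\pm\ell.$$
They satisfy $0\preceq G_\pm\preceq I$. Assign each matrix to $K$ devices with consecutive indices. Then double the number of devices by adding *passive* devices with $G=e_0e_0^\top$. In total, $M\le CKd^3$.

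By the tie rule, every round has the form $\theta^+=\theta-hG\theta$ for a single matrix $G$ of maximal score. In particular, $\|\theta\|$ never increases.

### B. The Scheduled Device

We say that $\theta$ is *in epoch $k$*, for $2\le k\le J$, if:

- **(E1)** $x_i=0$ for $i<k-2$, and $|x_i|\le\delta_i$ for $i>k$;
- **(E2)** $x_k\ge0$, $x_{k-1}\ge\beta_k$, and $0\le x_{k-2}<\beta_{k-1}$;
- **(E3)** $x_k\le\delta_k$ if $x_{k-2}>0$;
- **(E4)** $|z|\le5\sigma_{k-1}$ and $0.9\le\|x\|^2\le1$.

These conditions imply
$$x_k^2+x_{k-1}^2\ge0.8,\qquad\text{and}\qquad x_{k-1}\ge3/4\ \text{ if }\ x_k\le\delta_k.\tag{8}$$
Write $(x_k,x_{k-1})=r(\cos\varphi,\sin\varphi)$ with $\varphi\in[0,\pi/2]$.

**Lemma 3.** In epoch $k$, the scheduled matrix belongs to a type $(i,j)$ of one of two kinds:

- a *turn*: $i=k$, $j<N_k$ and $|\varphi-j\delta_k|\le3\delta_k/4$;
- an *exit*: $x_k\le\delta_k$, and the type is either the bridge of stage $k$ or $(k-1,j)$ with $j\le1$.

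In both cases, $\delta_i/2\le\langle b,x\rangle\le3\delta_i$ and $|\langle\ell,x\rangle|\le5\sigma_{k-1}$.

*Proof.* The score of $G_\pm$ differs from $|z\pm\langle\ell,x\rangle|/2$ by at most $\gamma|\langle b,x\rangle|$, where $\gamma$ is the parameter of its stage. For one of the two signs, $|z\pm\langle\ell,x\rangle|=|z|+|\langle\ell,x\rangle|$. So a scheduled type $(\ell,b,\gamma)$ and any other type $(\ell',b',\gamma')$ satisfy
$$|\langle\ell,x\rangle|+2\gamma|\langle b,x\rangle|\ \ge\ |\langle\ell',x\rangle|-2\gamma'|\langle b',x\rangle|.\tag{9}$$
For the bridge of stage $k$, the right side is at least $\sigma_{k-1}\beta_k-2\gamma_k\ge3\sigma_k$.

*Passive devices* have score $x_0$. If $x_0=0$, they lose to that bridge. If $x_0>0$, then $k=2$ and $x_1\ge3/4$. The bridge then has a matrix of score at least $3\sigma_1/8-\gamma_2>\beta_1>x_0$.

*Stages $i>k$* are excluded, because the left side of (9) is at most $\sigma_{i-1}+2\gamma_i<3\sigma_k$.

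*Stages $i<k$ with $x_{i-1}=0$* have left side at most $(\sigma_i/2+2\gamma_i)x_i$. If $x_i=0$, this is below $3\sigma_k$. If $x_i>0$, it is below $(\sigma_i-2\gamma_{i+1})x_i$, which bounds from below the right side for the bridge of stage $i+1$.

This leaves stage $k$, and stage $k-1$ when $k\ge3$ and $x_{k-2}>0$. Within stage $k$,
$$\langle\ell,x\rangle=\left(\sigma_{k-1}-\frac{\sigma_k}2\right)x_{k-1}+\frac{\sigma_k}2\,r\cos(\varphi-j\delta_k)\ge0,$$
with $r\ge3/4$. Some $j$ has $|\varphi-j\delta_k|\le\delta_k/2$. Any $j$ with $|\varphi-j\delta_k|>3\delta_k/4$ falls short of it by at least $\sigma_k\delta_k^2/20>4\gamma_k$, and so violates (9).

If the scheduled $j$ is below $N_k$, we have a turn, and
$$\langle b,x\rangle=r\sin((j+2)\delta_k-\varphi)\in[\delta_k/2,\,3\delta_k].$$
If $j=N_k$, then $\varphi\ge\pi/2-3\delta_k/4$, so $x_k\le\delta_k$. The same bounds on $\langle b,x\rangle$ then follow from $x_{k-1}\ge3/4$ and $0\le x_{k-2}\le\delta_k/2$. In both cases $|\langle\ell,x\rangle|\le\sigma_{k-1}$.

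For stage $k-1$, (E3) and (8) give $x_k\le\delta_k$ and $x_{k-1}\ge3/4$. The same comparison applies in the plane $(x_{k-1},x_{k-2})$, where the polar angle is at most $2\delta_{k-1}/3$. It gives $j\le1$ and the bounds on $\langle b,x\rangle$. Finally,
$$|\langle\ell,x\rangle|\le\sigma_{k-2}\beta_{k-1}+\sigma_{k-1}/2\le5\sigma_{k-1}.\qquad\blacksquare$$

### C. The Trajectory

Start in epoch $J$, with $x_{J-1}=\beta_J$, $x_J=(1-\beta_J^2)^{1/2}$, and all other coordinates zero. We show by induction over rounds that the model passes through epochs $J,J-1,\dots,2$.

Consider a round in epoch $k$, with scheduled stage $i\in\{k,k-1\}$. The new $z$ is a convex combination of $z$ and $\mp\langle\ell,x\rangle$, so $|z|\le5\sigma_{k-1}$ is preserved. The remaining coordinates satisfy
$$x^+=x-sb+\xi,\qquad s=h\gamma_i\langle b,x\rangle\in[h\gamma_i\delta_i/2,\ 3\gamma_i\delta_i],$$
where $\xi$ is parallel to $\ell$ and
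$$\|\xi\|\le5h\sigma_{k-1}\sigma_{i-1}\le5h\sigma_{i-1}^2=5h\gamma_i\delta_i^3\le10\delta_i^2s.\tag{10}$$

*A turn* changes only $x_k$ and $x_{k-1}$. Here $-b=-\sin\psi\,e_k+\cos\psi\,e_{k-1}$, with $\psi=(j+2)\delta_k\in[2\delta_k,\pi/2+\delta_k]$. By (10), $x_k$ decreases. It stays nonnegative, since before the step $x_k\ge\frac34\sin(\delta_k/4)>2s$.

*An exit* changes only $x_{k-1}$ and $x_{k-2}$. Here $-b=-\sin\psi\,e_{k-1}+\cos\psi\,e_{k-2}$, with $0<\psi\le3\delta_i$. By (10), $x_{k-2}$ increases.

Thus (E1) is preserved. So is (E3), because exits occur only when $x_k\le\delta_k$, and $x_k$ never increases.

The bound $x_{k-1}\ge\beta_k$ is also preserved. If $x_{k-1}\ge1/2$, the step is too short to violate it. If $x_{k-1}<1/2$, then by (8) the round is a turn with $\varphi<\pi/4$, and such a turn increases $x_{k-1}$.

It remains to control $\|x\|$. Let $\Psi=2x_{k-2}+x_{k-1}-x_k$. By the two formulas for $b$ and (10), each round of epoch $k$ increases $\Psi$ by at least $s/2$. Since $|\Psi|\le\sqrt6$, the values of $s$ in the epoch sum to less than $10$. Also,
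$$\|x\|^2-\|x^+\|^2\le2s\langle b,x\rangle+2\|\xi\|\le7\delta_{k-1}s.$$
The total loss of $\|x\|^2$ up to any round is therefore at most $70\sum_k\delta_k<0.1$. This preserves (E4).

Every condition other than $x_{k-2}<\beta_{k-1}$ thus persists. Since $s$ is bounded below and its sum is bounded, that condition fails after finitely many rounds. At that moment $x_{k-2}\ge\beta_{k-1}$ and $0\le x_k\le\delta_k$. If $k>2$, the model is then in epoch $k-1$.

### D. Conclusion

Epoch 2 ends at a time $t^*$ with $x_0\ge\sigma_1/4$. Half of the devices are passive, so
$$F(\theta(t^*))\ge L\sigma_1^2/64=L\sqrt\varepsilon/64>\varepsilon L.$$
During epoch $J$, the coordinate $x_J$ falls by more than $1/2$ in total, and by at most $6\gamma_J\delta_J\le\sigma_J/2$ per round. By (7),
$$t^*\ge1/\sigma_J\ge\sigma_1^{-2^{J-2}}=\varepsilon^{-2^{d-6}}.$$
Given $T\le t^*$, take $\theta(t^*-T)$ as the initial model. Its norm is at most $1$. With perfect links, BN2 is deterministic and memoryless, so it reaches $\theta(t^*)$ at round $T$. ∎

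## Appendix D: Proof of Theorem 3(b)

Take $\theta^*=0$ and $R=1$, so that $\|\theta(t)\|\le1$. We have $\Delta_m=-H_m\theta$, where $H_m=I-(I-A_m/L)^\tau$ satisfies $A_m/L\preceq H_m\preceq I$. Put
$$\mathcal A=\{H_mv:\ m\in[M],\ \|v\|\le1\},\qquad g(\theta)=\max_m\|H_m\theta\|=\max_{a\in\mathcal A}|\langle a,\theta\rangle|.$$

We separate fast from slow directions by Gram–Schmidt with pivoting. Let $E_0=\{0\}$ and $s_0=1$. Choose $a_i\in\mathcal A$ at the largest distance $s_i$ from $E_{i-1}$. If $s_i>0$, let $E_i=E_{i-1}+\mathbb Ra_i$, with new orthonormal vector $q_i$. Otherwise stop. The $s_i$ are nonincreasing, and the process stops by $i=d+1$.

By maximality, $g(y)\le s_{i+1}\|y\|$ for $y\perp E_i$, and $|\langle a_j,q_l\rangle|\le s_l$ for all $j,l$. The second fact gives
$$s_j|\langle q_j,\theta\rangle|\le g(\theta)+\sum_{l<j}s_l|\langle q_l,\theta\rangle|.$$
By induction, the left side is at most $2^{j-1}g(\theta)$. Write $\theta=u+y$ with $u\in E_i$ and $y\perp E_i$. For $\|\theta\|\le1$ we obtain
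$$\|u\|\le2^ig(\theta)/s_i,\qquad\langle y,H_my\rangle\le s_{i+1}.\tag{11}$$

Let $Q_m=\langle\theta,H_m\theta\rangle\ge\|H_m\theta\|^2$. Cauchy–Schwarz gives $\langle y,H_m\theta\rangle\le Q_m/4+s_{i+1}$, so
$$\|u-H_m\theta\|^2\le\|u\|^2-Q_m/2+2s_{i+1}.$$
Project onto $E_i$ and average over the scheduled devices. One of them has $Q_m\ge g(\theta)^2$. With $\alpha_i=s_i^2/(2K4^i)$, (11) yields
$$\|u(t+1)\|^2\le(1-\alpha_i)\|u(t)\|^2+2s_{i+1}.$$
Since $F_m\le LQ_m/2\le L(\|u\|^2+s_{i+1})$, it follows that
$$\max_mF_m(\theta(T))\le L\left(e^{-\alpha_iT}+3s_{i+1}/\alpha_i\right).\tag{12}$$

Let $i\le d$ be the first index with $s_{i+1}\le\varepsilon\alpha_i/6$. For $j<i$ we have $s_{j+1}>\varepsilon s_j^2/(12K4^j)$. Therefore
$$\ln\frac1{s_i}\le\sum_{j<i}2^{i-1-j}\ln\frac{12K4^j}\varepsilon\le2^i\ln\frac{48K}\varepsilon.$$
The right side of (12) is at most $\varepsilon L$ once $T\ge\alpha_i^{-1}\ln(2/\varepsilon)$, and
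$$\alpha_i^{-1}\ln\frac2\varepsilon\le2K4^i\ln\frac2\varepsilon\cdot\left(\frac{48K}\varepsilon\right)^{2^{i+1}}\le\left(\frac{48K}\varepsilon\right)^{2^{d+2}}.\qquad\blacksquare$$
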